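# The Sample Complexity of Globally Optimal Incentive Design with Few Side Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentive design for Markov decision processes (MDPs), a leader pays a follower at selected state-action pairs in order to change the follower's policy. When the follower's reward is unknown, gradient methods find a stationary point of the leader's nonconcave objective. We determine how many trajectories are needed to find a global optimum. The leader has $K$ bounded payments, the follower is entropy-regularized with temperature $\tau$, and the guarantee must hold for finite MDPs of every size. For fixed $K$ and discount factor, and small $\tau$ and $\epsilon$, the number of trajectories necessary and sufficient for $\epsilon$-optimality is, up to logarithmic factors,

$$\epsilon^{-K-2}\min\{(\epsilon/\tau)^{\alpha_K},(\epsilon/\tau)^{K}\},\qquad \alpha_K=\frac{K(K+2)}{2K+2}.$$

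At fixed accuracy, a single payment therefore takes about $\tau^{-3/4}$ trajectories. For large $K$, the exponent is about half that of grid search. The algorithm estimates neither the follower's reward nor the dynamics, and it needs only a lower bound on the temperature. The matching lower bound holds even when the reward is the only unknown. We also show that MDPs with $O(\log(1/\tau))$ states can require $\tau^{-K/2+\beta}$ trajectories, for any fixed $\beta>0$. Learning the reward thus cannot remove the polynomial dependence on $1/\tau$.

## 1 Introduction

Incentive design asks how a leader should modify a follower's rewards so that the follower's best response serves the leader (Zhang & Parkes, 2008). The environment is often large while the leader's instruments are few. A traffic authority subsidizes a handful of links, and a network defender places a handful of decoys.

Ma et al. study this problem for an entropy-regularized follower whose reward is unknown. They estimate the gradient of the leader's objective from trajectories, without learning the reward, and they recommend restricting payments to a small set of state-action pairs. Their guarantees concern stationary points, and they give an example in which a local maximum is not global.

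We ask the global version of their question: *with a fixed number of side payments, how many interactions does it take to learn an optimal incentive, however large the MDP?* The difficulty is governed by the temperature $\tau$. A nearly rational follower can change behavior when a payment moves by about $\tau$, which suggests that $\tau^{-K}$ payments must be tried. We show that far fewer interactions suffice, and we find the exact exponent.

**Related work** Gradient methods for model design and bilevel reinforcement learning include those of Chen et al. (2022), Kudo et al. (2026) and Zeng et al. (2026). Saxena et al. (2026) and Gaur et al. (2026) reach a sample complexity of $\widetilde O(\epsilon^{-2})$. This line of work targets stationarity of the leader's objective.

Global guarantees are known for principal-agent bandits and MDPs with exact best responses (Scheid et al., 2024; Wu et al., 2024), and for policy commitment against quantal followers (Chen et al., 2023; Zhang, 2026). These bounds depend on the size or dimension of the model being learned.

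Discretizing the payments avoids that dependence. For $L$-Lipschitz responses, the regret bound of Liu et al. (2025) corresponds to $L^K\epsilon^{-K-2}$ interactions, and they show that the dependence on $L$ is tight when one arm is paid. In our setting $L$ is of order $1/\tau$, so this approach gives the exponent $K$.

The closest technique comes from online contract design (Zhu et al., 2023). Ai et al. (2026) obtain its minimax regret by covering the coordinates of Minty (1962), which add the contract to the outcome distribution it induces. The first stage of our algorithm uses the same coordinates. In contract design, profit is a Lipschitz function of them. Here the leader's reward may lie on unpaid pairs, and the Lipschitz constant can diverge as $\tau\to0$. Refining that cover alone costs about $\tau^{-(K+2)/2}$ episodes in our analysis. The optimal exponent needs a second stage and a different lower bound.

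**Our contributions** Fix $K$ and the discount factor, and define

$$
N_K(\tau,\epsilon)=
\begin{cases}
\epsilon^{-K-2}(\epsilon/\tau)^{\alpha_K}, & \tau\le\epsilon,\\
\epsilon^{-2}\tau^{-K}, & \epsilon\le\tau,
\end{cases}
\qquad \alpha_K=\frac K2+\frac{K}{2K+2}.
\tag{1}
$$

1. We give an algorithm that estimates the leader's value at every payment in $[0,1]^K$, to accuracy $\epsilon$, from $\widetilde O(N_K)$ episodes (Theorem 1). One run yields a near-optimal incentive for every payment cost.

2. We prove that $\Omega(N_K)$ episodes are necessary on sufficiently large MDPs, even with known dynamics and temperature (Theorem 2). The optimal exponents for $K=1,2,3$ are thus $3/4$, $4/3$ and $15/8$.

3. We prove a lower bound with exponent arbitrarily close to $K/2$ on MDPs of logarithmic size (Theorem 3). With a single payment and a sufficiently small temperature, the number of episodes can be exponential in the number of states.

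## 2 Preliminaries and Problem Formulation

**Notations** The Euclidean norm is $\|\cdot\|$, and $\mathcal D_K$ is the set of probability vectors on $\{0,\dots,K\}$. We fix $K\ge1$ and $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. The constants $C,C_i,c_i$ are positive and depend only on $K$ and $\gamma$. The value of $C$ may change between occurrences. The notation $\widetilde O$ hides such constants and powers of $\log(1/(\tau\epsilon\delta))$, where $\delta$ is the failure probability.

Let $M=(S,A,P,\mu,\gamma)$ be a finite MDP in which the available actions may depend on the state. Given a reward $r$, the follower uses the entropy-regularized optimal policy $\pi_r$ (Nachum et al., 2017), defined by

$$
\begin{aligned}
Q^\star(s,a;r)&=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\star(s';r),\\
V^\star(s;r)&=\tau\log\sum_a e^{Q^\star(s,a;r)/\tau},\qquad
\pi_r(a|s)=e^{(Q^\star(s,a;r)-V^\star(s;r))/\tau}.
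\end{aligned}
\tag{2}
$$

**Incentives as side payments** The leader has features $\phi:S\times A\to[0,1]^K$. A payment $x\in X=[0,1]^K$ changes the follower's unknown reward $\bar R_2$ to

$$R_2(x)=\bar R_2+\langle x,\phi\rangle .$$

When the $\phi_i$ are indicators of distinct state-action pairs, we say that there are $K$ *paid pairs*. This is the restricted design of Ma et al. Our upper bound allows any features, and our lower bounds use paid pairs.

**The leader's objective** The leader has a reward $R_1:S\times A\to[0,1]$ and a known payment cost $h:X\to[0,\infty)$. Her value and objective are

$$f(x)=\mathbb E_{\pi_{R_2(x)}}\Big[\sum_{t\ge0}\gamma^tR_1(S_t,A_t)\ \Big|\ S_0\sim\mu\Big],\qquad J(x)=f(x)-h(x).$$

**Problem 1** (Global adaptive incentive design). *In each of $T$ episodes, the leader chooses $x\in X$ using her past observations and sees a fresh trajectory of $\pi_{R_2(x)}$. She then outputs $\hat x\in X$. The output is $\epsilon$-optimal if $J(\hat x)\ge\sup_XJ-\epsilon$.*

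**Remark 1.** *A payment cap $B$ reduces to the cap $1$ by dividing the follower's reward, the payments and the temperature by $B$.*

## 3 Globally Optimal Incentive Design via Convex Localization

**Theorem 1.** *Let $\tau,\epsilon,\delta\in(0,1/2]$. There is an algorithm using $\widetilde O(N_K(\tau,\epsilon))$ episodes with the following property. For every finite MDP, all $R_1,\bar R_2,\phi$ as above, and every follower temperature at least $\tau$, it returns a function $\hat f$ such that, with probability at least $1-\delta$,*

$$\sup_{x\in X}|\hat f(x)-f(x)|\le\epsilon .$$

*On this event, for every cost $h$, any $\hat x$ that maximizes $\hat f-h$ to within $\epsilon$ is $3\epsilon$-optimal.*

Replacing $\epsilon$ by $\epsilon/3$ changes $N_K$ by at most a constant factor, so the theorem solves Problem 1.

### 3.1 The curvature of the leader's value

Define the follower's value and a strongly convex version of it:

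$$W(x)=\sum_s\mu(s)V^\star(s;R_2(x)),\qquad U(x)=W(x)+\tfrac12\|x\|^2 .$$

**Proposition 1.** *Let $\tau\le1/2$, and suppose the follower's temperature is at least $\tau$.*

1. *$W$ is convex, and $\nabla W(x)=\mathbb E\sum_t\gamma^t\phi(S_t,A_t)\in[0,H]^K$.*
2. *$f$ is $(\sqrt KH^3/\tau)$-Lipschitz.*
3. *Both $\kappa U+f$ and $\kappa U-f$ are convex, where $\kappa=C\tau^{-1}\log(1/\tau)$.*

*Proof.* See Appendix A.1. $\square$

Part 3 is a form of generalized self-concordance (Bach, 2010) for discounted MDPs. It says that the leader's value can bend sharply only where the follower's value does. By part 1, the leader can detect such places from the visits to the paid pairs.

In each episode, draw an independent time $t$ with probability $(1-\gamma)\gamma^t$. Then $H\phi(S_t,A_t)$ and $HR_1(S_t,A_t)$ are bounded unbiased estimates of $\nabla W(x)$ and $f(x)$. Our algorithms use nothing else from the trajectory.

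### 3.2 Learning the leader's value: The case $\tau\le\epsilon$

The first stage covers $X$ by simplices on which $U$ is almost affine. The second stage samples $f$ on a net in the barycentric coordinates of each simplex, so that the net adapts to thin simplices. Set

$$
\sigma=\epsilon\Big(\frac\tau\epsilon\Big)^{\frac K{2K+2}},\quad
\Gamma=2(K+1)\sigma^2,\quad
\theta=\min\Big\{1,\frac{\epsilon}{8\kappa\Gamma}\Big\},\quad
\zeta=\frac{\tau\epsilon}{12KH^3}.
\tag{3}
$$

For $y\in Y=[0,H+1]^K$, let $F_y(x)=U(x)-\langle y,x\rangle$. This function is $1$-strongly convex. One episode gives an unbiased estimate of its gradient with norm at most $\sqrt K(H+1)$.

We use the following standard result (Harvey et al., 2019). Suppose a $1$-strongly convex function on a compact convex set has unbiased stochastic gradients of norm at most $L$. Then $n$ steps of projected stochastic gradient descent (SGD) with weighted averaging give objective error $O(L^2\log(2/\delta')/n)$ with probability at least $1-\delta'$.

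Let $\mathcal Q\subset\mathcal D_K$ consist of the vectors proportional to $(e^{-\theta k_0},\dots,e^{-\theta k_K})$, where the $k_j$ are integers with

$$0\le k_j\le\theta^{-1}\log((K+1)/\zeta),\qquad \min_jk_j=0 .$$

Then $|\mathcal Q|=\widetilde O(\theta^{-K})$. Refinement toward the boundary is familiar from covering bounds for convex functions (Guntuboyina & Sen, 2013).

For $p\in\mathcal D_K$, put $p'=(1-\zeta)p+\zeta\mathbf 1/(K+1)$. Let $q(p)\in\mathcal Q$ be given by $k_j=\lfloor\theta^{-1}\log(\max_lp'_l/p'_j)\rfloor$. By construction,

$$e^{-\theta}\le q_j(p)/p'_j\le e^\theta\quad\text{for all }j. \tag{4}$$

---

**Algorithm 1** Learning the leader's value when $\tau\le\epsilon$

1. Divide $Y$ into $\lceil(H+1)/\sigma\rceil^K$ equal cubic cells.
2. For each cell corner $y$, use SGD to find $v(y)\in X$ with $F_y(v(y))\le\min_XF_y+\sigma^2$.
3. Reset $v_i(y)$ to $0$ if $y_i=0$, and to $1$ if $y_i=H+1$.
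4. For each cell and each choice of $K+1$ of its corners $y^0,\dots,y^K$, form the possibly degenerate simplex with vertices $v^j=v(y^j)$. Write $x(p)=\sum_jp_jv^j$.
5. In each simplex, estimate $f$ to within $\epsilon/8$ at the vertices and at the points $x(q)$, $q\in\mathcal Q$. Denote these sample means by $\bar f$.
6. To evaluate $\hat f(x)$, choose a simplex and a vector $p$ with $x=x(p)$. With $q=q(p)$, return

$$\hat f(x)=\bar f(x(q))+\sum_j(p_j-q_j)\bar f(v^j).$$

---

The next two lemmas assume that every run in step 2 succeeds.

**Lemma 1.** *The simplices cover $X$. On each of them, $U$ differs by an affine function from a function $D$ with $0\le D\le\Gamma$.*

*Proof.* Extend $v$ to $Y$ by multilinear interpolation in each cell. The extension is continuous. Its $i$-th coordinate is $0$ on the face $y_i=0$ and $1$ on the opposite face. By the Poincaré–Miranda theorem, it takes every value in $X$. Every $x\in X$ is therefore a convex combination of the points $v(y)$ at the corners of one cell. By Carathéodory's theorem, $K+1$ corners suffice.

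Since $0\le\partial_iU\le H+1$ on $X$, step 3 does not increase $F_y$. Fix a cell and one of its corners $y^0$. Let $x^0$ minimize $F_{y^0}$ on $X$, and put $D=F_{y^0}-F_{y^0}(x^0)$. Strong convexity gives $D(x)\ge\|x-x^0\|^2/2$ on $X$. For any corner $y$ of the cell, with $v=v(y)$,

$$
\begin{aligned}
D(v)&=F_y(v)-F_y(x^0)+\langle y-y^0,v-x^0\rangle\\
&\le\sigma^2+\sigma\sqrt{2KD(v)}\le(K+1)\sigma^2+\tfrac12D(v).
\end{aligned}
$$

Thus $D\le\Gamma$ at the vertices. Convexity extends this bound to the simplex. $\square$

**Lemma 2.** *On any of the simplices, let $g(p)=f(x(p))-\sum_jp_jf(v^j)$. Then $|g(p)-g(q(p))|\le\epsilon/2$ for all $p\in\mathcal D_K$.*

*Proof.* Part 2 of Proposition 1 gives $|g(p)-g(p')|\le3KH^3\zeta/\tau=\epsilon/4$.

By part 3, the functions $g_\pm(p)=\kappa D(x(p))\pm g(p)$ are convex. Since $g$ vanishes at the vertices of $\mathcal D_K$, we have $g_\pm\le\kappa\Gamma$. Since $g_++g_-\ge0$, we also have $g_\pm\ge-\kappa\Gamma$.

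Write $q=q(p)$. By (4), $q\ge(1-\theta)p'$ coordinatewise, so $q=(1-\theta)p'+\theta p''$ for some $p''\in\mathcal D_K$. Convexity gives $g_\pm(q)-g_\pm(p')\le2\theta\kappa\Gamma$. The same argument applies with $p'$ and $q$ exchanged. As $g=(g_+-g_-)/2$, we obtain $|g(q)-g(p')|\le2\theta\kappa\Gamma\le\epsilon/4$. $\square$

*Proof of Theorem 1 for $\tau\le\epsilon$.* Use $\widetilde O(\sigma^{-2})$ episodes for each SGD run and $\widetilde O(\epsilon^{-2})$ for each sample mean. By the SGD bound, Hoeffding's inequality and a union bound, all of them succeed with probability at least $1-\delta$.

With exact values in place of $\bar f$, the error in step 6 would be $g(q)-g(p)$. The sample means add at most $3\epsilon/8$. Lemmas 1 and 2 therefore give $\sup_X|\hat f-f|\le\epsilon$. The assertion about $\hat x$ follows.

There are $O(\sigma^{-K})$ corners and simplices. By (3), $\sigma^2\ge\tau\epsilon$, so $1/\theta=\widetilde O(\sigma^2/(\tau\epsilon))$. The total number of episodes is

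$$\widetilde O\Big(\sigma^{-K-2}+\epsilon^{-2}\Big(\frac{\sigma}{\tau\epsilon}\Big)^K\Big). \tag{5}$$

For the value of $\sigma$ in (3), both terms equal $N_K(\tau,\epsilon)$. $\square$

**Complexity analysis** The arithmetic in Algorithm 1 does not depend on $|S|$ or $|A|$. If $h$ is Lipschitz, the final maximization can be done by scanning a barycentric grid of mesh $O(\tau\epsilon)$ in each simplex. For fixed $K$, this takes time polynomial in $1/\tau$ and $1/\epsilon$.

### 3.3 Learning the leader's value: The case $\epsilon<\tau$

At this accuracy, a fixed design is enough.

**Proposition 2.** *Suppose the follower's temperature is at least $\tau$. Around each point of $X$, the function $f$ has a holomorphic extension, bounded by $C$, to the complex polydisc of radius $c_1\tau$.*

*Proof.* See Appendix A.2. $\square$

*Proof of Theorem 1 for $\epsilon<\tau$.* Divide $X$ into $O(\tau^{-K})$ cubes of side at most $c_1\tau$. On each cube, use tensor-product Chebyshev interpolation of degree $n$ in each variable.

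In one variable, the interpolation operator has sup-norm $\Lambda_n\le1+\frac2\pi\log(n+1)$. For a function holomorphic and bounded by $C$ in the Bernstein ellipse of parameter $2$, its error is at most $4C2^{-n}$ (Trefethen, 2013, Theorems 15.2 and 8.2). Proposition 2 supplies this bound in every variable.

Interpolating one variable at a time gives error at most $4CK\Lambda_n^{K-1}2^{-n}$. This is at most $\epsilon/2$ for some $n=O(\log(1/\epsilon))$. Estimating each node value to within $\epsilon/(2\Lambda_n^K)$ adds at most $\epsilon/2$. By Hoeffding's inequality, the total cost is $\widetilde O(\tau^{-K}\epsilon^{-2})$. $\square$

## 4 Lower Bounds for Adaptive Incentive Design

In this section the leader knows $M$, $R_1$, the paid pairs and $\tau$. She observes entire trajectories and may use any method, including reward learning.

### 4.1 The case with MDPs of arbitrary size

**Theorem 2.** *There is $c_0>0$ such that the following holds for all $\tau,\epsilon\in(0,c_0]$. Let $h(x)=c\|x\|_1$, where either $c=0$, or $0<c\le\gamma/(12K)$ and $\epsilon\ge e^{-1/\tau}$. There are a finite MDP with at most $K+1$ actions per state, a leader reward, and $K$ paid pairs with this property: any algorithm whose output is $\epsilon$-optimal with probability at least $2/3$ for every $\bar R_2$ uses at least $c_0N_K(\tau,\epsilon)$ episodes.*

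*Proof.* See Appendix A.3. $\square$

The construction explains both terms in (5). It hides a peak of height about $\epsilon$ and width $w$ in the leader's value. Finding the peak directly costs about $\epsilon^{-2}w^{-K}$ episodes.

Such a peak forces a change of about $\sigma=\tau\epsilon/w$ in the gradient of the follower's value. When $\tau\le\epsilon$, we concentrate this change in a ball of radius about $\sigma$. Finding it from visits to the paid pairs then costs about $\sigma^{-K-2}$ episodes. The two costs balance at $N_K$.

### 4.2 The case with small MDPs

The MDP in Theorem 2 is so large that the leader rarely sees a decision state twice. In a small MDP she can fit a model of the reward, but the polynomial dependence on $1/\tau$ remains.

**Theorem 3.** *Fix $\beta>0$ and a cost $h:X\to[0,1/4]$. For all sufficiently small $\tau$, there are an MDP with $O(\log(1/\tau))$ states and $O_\beta(1)$ actions per state, a leader reward, and $K$ paid pairs with this property: any algorithm whose output is $\frac12$-optimal with probability at least $2/3$ for every $\bar R_2$ with values in $[-1,1]$ uses at least $\tau^{-K/2+\beta}$ episodes.*

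*For $K=1$, there are also MDPs with at most two actions per state that require $2^{\Omega(|S|)}$ episodes at temperature $2^{-\Theta(|S|)}$.*

*Proof.* See Appendix A.4. $\square$

Any guarantee of the form $\mathrm{poly}(|S|,|A|)\,\tau^{-\alpha}$ must therefore have $\alpha\ge K/2$. Since $\alpha_K<K/2+1/2$, allowing polynomial dependence on the size of the MDP can lower the exponent of Theorem 1 by less than $1/2$.

## 5 Conclusion

For a fixed number of bounded payments and a fixed discount factor, we determined the size-independent sample complexity of globally optimal incentive design, up to logarithmic factors. The optimal rate is attained without estimating the follower's reward. The algorithm uses visits to the paid pairs to locate the regions where the leader's value can change quickly.

We did not optimize the constants in $K$ and $1/(1-\gamma)$, and we measured only the quality of the final incentive, not the payoff lost during learning. For algorithms whose cost may grow polynomially with the size of the MDP, the best temperature exponent lies between $K/2$ and $\alpha_K$. Its exact value remains open.

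## A Derivations and Proofs

### A.1 Proof of Proposition 1

We compute at temperature $\tau$. All the bounds below remain valid at larger temperatures.

Put $\mathcal W(r)=\sum_s\mu(s)V^\star(s;r)$. This function is smooth by the implicit function theorem. For a reward $u$, let $Q_u$ and $V_u$ be its unregularized value functions under $\pi_r$. Let $\Delta_u=Q_u-V_u$ and $\Delta_u^t=\Delta_u(S_t,A_t)$. We write $\partial_u$ for differentiation with respect to $r$ in direction $u$.

Differentiating (2), as in Proposition 2 of Ma et al., gives

$$\partial_uQ^\star=Q_u,\qquad\partial_uV^\star=V_u,\qquad\partial_u\log\pi_r=\Delta_u/\tau .$$

In particular, $f(x)=\partial_{R_1}\mathcal W(R_2(x))$, and $\nabla W$ is as claimed.

Now differentiate $V_u(s)=\sum_a\pi_r(a|s)Q_u(s,a)$ and use $\sum_a\pi_r(a|s)\Delta_v(s,a)=0$. Solving the resulting Bellman equation gives

$$
\partial_v\partial_u\mathcal W=\frac1\tau\mathbb E\sum_{t\ge0}\gamma^t\Delta_u^t\Delta_v^t,
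\qquad
\partial_vQ_u(s,a)=\frac1\tau\mathbb E_{s,a}\sum_{t\ge1}\gamma^t\Delta_u^t\Delta_v^t .
\tag{6}
$$

Taking $v=u$ proves convexity.

From now on, let $v=R_1$ and $u=\langle e,\phi\rangle$ for a unit vector $e$. Then $|\Delta_v|\le H$ and $|\Delta_u|\le\sqrt KH$, so (6) proves part 2.

Differentiate the series for $\partial_u^2\mathcal W$ in direction $v$. The differentiated series converges uniformly. The score of the trajectory up to time $t$ is $\tau^{-1}\sum_{k\le t}\Delta_v^k$. In $\partial_v\Delta_u=\partial_vQ_u-\partial_vV_u$, the second term contributes nothing, because $\mathbb E[\Delta_u^t\mid S_t]=0$. Using (6), we get

$$
\partial_v\partial_u^2\mathcal W=\frac1{\tau^2}\mathbb E\Big[\sum_{k\le t}\gamma^t(\Delta_u^t)^2\Delta_v^k+2\sum_{t<k}\gamma^k\Delta_u^t\Delta_u^k\Delta_v^k\Big].
$$

The left side is $e^\top\nabla^2f\,e$. Apply $2|ab|\le a^2+b^2$ and $1+\gamma H=H$. For every integer $n\ge0$,

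$$
\begin{aligned}
|e^\top\nabla^2f\,e|&\le\frac H{\tau^2}\mathbb E\sum_t\gamma^t(2t+H)(\Delta_u^t)^2\\
&\le\frac{H(2n+H)}\tau\,e^\top\nabla^2W\,e+\frac{KH^3}{\tau^2}\sum_{t>n}\gamma^t(2t+H).
\end{aligned}
$$

The last term is at most $1$ for some $n=O(\log(1/\tau))$. Any $\kappa\ge H(2n+H)/\tau\ge1$ then satisfies $\pm\nabla^2f\preceq\kappa(\nabla^2W+I)$. $\square$

### A.2 Proof of Proposition 2

It suffices to treat temperature $\tau$, since a larger temperature gives a larger radius with the same bound.

Fix a real reward $r$. For a perturbation $z$, write $V^\star(\cdot;r+z)=V^\star(\cdot;r)+\tau v$. Equation (2) becomes $v=\mathcal T_zv$, where

$$(\mathcal T_zv)(s)=\log\sum_a\pi_r(a|s)\exp\big(z(s,a)/\tau+\gamma(Pv)(s,a)\big).$$

Choose $\rho\in(0,\log2)$ with $e^\rho/(2-e^\rho)=\gamma^{-1/2}$. On the complex ball $\|b\|_\infty\le\rho$, the sum $\sum_a\pi_r(a|s)e^{b_a}$ is within $e^\rho-1$ of $1$. Its logarithm is therefore holomorphic and has a gradient of $\ell_1$-norm at most $\gamma^{-1/2}$.

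Let $\rho'=(\sqrt\gamma-\gamma)\rho$. If $\|z\|_\infty\le\rho'\tau$ and $\|v\|_\infty\le\rho$, the exponents have modulus at most $\sqrt\gamma\rho$. Hence $\mathcal T_z$ maps the ball $\|v\|_\infty\le\rho$ into itself and contracts it by the factor $\sqrt\gamma$.

The iterates from $0$ are holomorphic in $z$ and converge uniformly. For real $z$, their limit gives the unique real solution of (2). Thus $\mathcal W(r+z)-\mathcal W(r)$ extends holomorphically to $\|z\|_\infty<\rho'\tau$, with modulus at most $\rho\tau$.

Cauchy's estimate bounds $\partial_{R_1}\mathcal W$ by $2\rho/\rho'$ on the ball of half that radius. Take $c_1=\rho'/(2K)$. $\square$

### A.3 Proof of Theorem 2

We first prove a lower bound for an experiment with $2(K+1)$ outcomes. We then realize that experiment in an MDP.

**Step 1: The experiment.** Put $\lambda=4K\tau/\gamma^2$ and $B=\sqrt K+1$. Let $Z$ be a standard logistic variable, and write

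$$\operatorname{sig}(z)=\frac1{1+e^{-z}},\qquad \operatorname{sp}_\lambda(z)=\lambda\log(1+e^{z/\lambda})=\mathbb E(z-\lambda Z)^+ .$$

A *label* is a pair $(\omega,t)\in\mathbf R^K\times[-B,B]$ with $\|\omega\|\le1$. Given two distributions $\nu_1,\nu_2$ on labels, define

$$G_b(x)=\int\operatorname{sp}_\lambda(\langle\omega,x\rangle-t)\,d\nu_b,\qquad b=1,2 .$$

A query $x$ returns $(b,i)\in\{1,2\}\times\{0,\dots,K\}$, where

$$
\Pr(b=1)=\operatorname{sig}\Big(\frac{\gamma(G_1(x)-G_2(x))}\lambda\Big),\qquad
\Pr(i\mid b)=\frac{2+\partial_iG_b(x)}{4K}\quad(i\ge1).
\tag{7}
$$

The remaining conditional probability goes to $i=0$. Since $|\partial_iG_b|\le1$, every $\Pr(i\mid b)$ is at least $1/(4K)$. The leader wants to maximize $\Pr(b=1)$.

Let $\omega$ consist of the first $K$ coordinates of a uniform unit vector in $\mathbf R^{2K+1}$. In the *null experiment*, both label distributions use this $\omega$ and an independent uniform $t$. Denote the common function $G_b$ by $G^0$.

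**Step 2: Localizing a perturbation.** The next lemma is an instance of the locality of plane-wave decompositions in odd dimensions (John, 1955). Ongie et al. (2020) use related representations for neural networks.

**Lemma 3.** *Let $j\in\{0,1\}$. Let $g$ be bounded, supported on $[-\rho,\rho]$, and orthogonal to all polynomials of degree at most $2K-2+j$. With $\omega^0=1$ and $\omega^1=\omega$,*

$$\int_{\mathbf R^K}\big\|\mathbb E[\omega^jg(\langle\omega,v\rangle-\lambda Z)]\big\|^2\,dv\le C\|g\|_\infty^2(\rho+\lambda)^K .$$

*Proof.* For a unit vector $e$, the density $p(t)$ of $\langle\omega,e\rangle$ on $[-1,1]$ is proportional to $(1-t^2)^{K-1}$. Condition on $Z$. When $j=1$, rotational symmetry makes the conditional expectation parallel to $v$. In both cases its norm is

$$\Big|\int_{-1}^1t^jp(t)\,g(\|v\|t-\lambda Z)\,dt\Big| .$$

If $\|v\|\ge\rho+\lambda|Z|$, the last factor is supported in $[-1,1]$, and the integral vanishes by orthogonality. The integrand in the lemma is therefore at most $\|g\|_\infty^2\Pr(\rho+\lambda|Z|>\|v\|)$. Its integral is at most $C\|g\|_\infty^2\,\mathbb E(\rho+\lambda|Z|)^K$. $\square$

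Fix a smooth function $\chi$, supported on $[-1,1]$, that satisfies $\chi(0)=1$ and is orthogonal to polynomials of degree at most $2K-2$. For example, multiply $t^{2K}/(2K)!$ by a cutoff equal to $1$ near zero and differentiate $2K$ times. Choose $C_0$ so that $\mathbb E\chi(-aZ)\ge1/2$ for $0\le a\le1/C_0$. Set

$$
\eta=\frac{64\epsilon\lambda}\gamma,\quad
w=C_0\lambda\max\Big\{1,\frac\epsilon\tau\Big\}^{\frac K{2K+2}},\quad
\sigma=\frac\eta w,\quad
\rho=\max\{w,C_1\sigma\},
$$

where $C_1$ is chosen below. We have $\sigma\le C\epsilon$ and $\rho\le C\max\{\tau,\epsilon\}$, so $\rho\le1$ when $c_0$ is small.

Define

$$q(t)=\eta\chi(t/w),\qquad s(t)=\|\chi''\|_\infty\frac\eta{w^2}\mathbf 1_{[-w,w]}(t).$$

Then $s\ge|q''|$ and $\|s\|_1\le C\sigma$. Let $\Pi s$ be the projection of $s$ in $L^2[-\rho,\rho]$ onto polynomials of degree at most $2K$, extended by zero. Expanding in Legendre polynomials gives $\|\Pi s\|_\infty\le C\|s\|_1/\rho$. Choose $C_1$ so that this is at most $1/(2B)$, and put

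$$\psi_2=s-\Pi s,\qquad\psi_1=\psi_2+q''.$$

Both functions are supported on $[-\rho,\rho]$ and orthogonal to polynomials of degree at most $2K$. They also satisfy $\psi_b\ge-1/(2B)$ and $\|\psi_b\|_1\le C\sigma$.

For $\xi\in X$, define *experiment $\xi$* by keeping the law of $\omega$ and giving $t$ the conditional density

$$\frac1{2B}+\psi_b(t-\langle\omega,\xi\rangle)\quad\text{on }[-B,B]$$

under $\nu_b$. The preceding properties make this a probability density.

Let $q_b(z)=\int(z-t)^+\psi_b(t)\,dt$. Then $q_1-q_2=q$, and

$$G_b^\xi(x)-G^0(x)=\mathbb E\,q_b(\langle\omega,x-\xi\rangle-\lambda Z).$$

The derivative $q_b'$ is supported on $[-\rho,\rho]$ and bounded by $C\sigma$. By integration by parts, it is orthogonal to polynomials of degree at most $2K-1$. Apply Lemma 3 to $q$ with $j=0$ and to $q_b'$ with $j=1$. For every $x$,

$$
\int_X|G_1^\xi(x)-G_2^\xi(x)|^2d\xi\le C\eta^2w^K,\qquad
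\int_X\|\nabla G_b^\xi(x)-\nabla G^0(x)\|^2d\xi\le C\sigma^2\rho^K .
\tag{8}
$$

**Step 3: The peak is hard to find.** Let $f_\xi(x)=\Pr(b=1)$ in experiment $\xi$. By the choice of $C_0$, we have $G_1^\xi(\xi)-G_2^\xi(\xi)\ge\eta/2$. For small $\epsilon$, this gives

$$f_\xi(\xi)\ge\operatorname{sig}(32\epsilon)\ge\tfrac12+6\epsilon. \tag{9}$$

Call $x$ *good for $\xi$* if $f_\xi(x)\ge\frac12+\epsilon$. By (8) and Markov's inequality, each $x$ is good for a set of $\xi$ of volume at most $Cw^K$.

Let $p_\xi(x)$ and $p_{\rm null}(x)$ denote the outcome laws (7). Since $|f_\xi-\frac12|\le C\epsilon$, all their entries are at least $1/(16K)$ for small $\epsilon$. Bounding relative entropy by the chi-square divergence and using (8),

$$
\int_X\mathrm{KL}(p_{\rm null}(x)\,\|\,p_\xi(x))\,d\xi
\le C(\epsilon^2w^K+\sigma^2\rho^K)
\le C(\epsilon^2w^K+\sigma^{K+2})
\le\frac C{N_K}.
$$

For the last inequality, both terms are of order $1/N_K$ when $\tau\le\epsilon$. When $\epsilon\le\tau$, they are of orders $\epsilon^2\tau^K$ and $\epsilon^{K+2}$.

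Draw $\xi$ uniformly from $X$, and consider any algorithm making at most $T\le c_0N_K$ adaptive queries. In the null experiment, its queries and output are independent of $\xi$. The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality give, for small $c_0$,

$$
\int_X\Pr\nolimits_\xi(\hat x\text{ is good for }\xi)\,d\xi\le Cw^K+C\sqrt{T/N_K}\le\tfrac12 .
\tag{10}
$$

**Step 4: Realizing the experiment.** Let $n$ be a large multiple of $4K$. Approximate each $\nu_b$ by the uniform distribution on a list of $n$ labels whose vectors $\omega$ lie in $(4K/n)\mathbf Z^K$. The label space is compact, so the Wasserstein error can be made to tend to zero uniformly in $\xi$. The integrands defining $G_b$ and $\nabla G_b$ are Lipschitz in the label. The error in (7) therefore tends to zero uniformly in $x$ and $\xi$.

Create a sink and states $z_0,\dots,z_K$. Each has a single action, with zero reward, leading to the sink. The actions at $z_1,\dots,z_K$ are the paid pairs. Above them, build the following tree, temporarily allowing follower rewards of $-\infty$.

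- The *root* has actions $b=1,2$, both with follower reward $0$. Action $1$ gives the leader reward $1$, and all other leader rewards in the tree are $0$. Action $b$ leads uniformly to its own $n$ *threshold states*, which carry the labels in list $b$.
- A threshold state with label $(\omega,t)$ has two actions. *Accept* has reward $-\tau t/\lambda$, and *decline* has reward $0$. Each leads uniformly to its own $n$ *routing states*.
- A routing state has actions $0,\dots,K$, and action $i$ leads to $z_i$. One action is *forced*: it has reward $0$ and the others have reward $-\infty$. For $i\ge1$, the fraction of routing states forcing $i$ is $(2+\omega_i)/(4K)$ after accepting and $2/(4K)$ after declining.

At a threshold state, declining has action value $\gamma^2\|x\|_1/(2K)$. Accepting exceeds this by $(\tau/\lambda)(\langle\omega,x\rangle-t)$. The state's value is therefore

$$\frac{\gamma^2\|x\|_1}{2K}+\frac\tau\lambda\operatorname{sp}_\lambda(\langle\omega,x\rangle-t).$$

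It follows that the root action and the index of the final state $z_i$ have exactly the law (7) for the two lists.

Take $n'$ copies of the tree, sharing the states $z_i$ and the sink. Independently in each copy, randomize the rewards as follows. Permute each list of labels uniformly among its threshold states. At each threshold state, toss a fair coin to decide which action means accept. Permute the forced actions uniformly within each group of routing states. The transition kernel and the leader's reward depend neither on these choices nor on $\xi$. The leader's value does not depend on the random choices.

Half of the initial probability is spread uniformly over the roots. On the first visit to a copy, its randomization is independent of the past. The index of the threshold state, the name of the action taken there, and the index of the routing state are then uniform and independent of each other and of $(b,i)$. The whole trajectory can thus be simulated from one query to (7). The probability that some copy is visited twice is at most $T^2/n'$.

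**Step 5: Cancelling the payment cost.** The other half of the initial probability is uniform over states $(i,t)$, where $1\le i\le K$ and $t$ ranges over $n$ equally spaced points of $[-3,3]$. At such a state, one action leads to $z_i$, with follower reward $-t$ and leader reward $12Kc/\gamma\le1$. The other leads to the sink with zero rewards. These episodes do not depend on $\xi$ and can be simulated without queries.

As $n\to\infty$, the probability of the first action, averaged over $t$, tends uniformly to

$$\frac{\operatorname{sp}_\tau(\gamma x_i+3)-\operatorname{sp}_\tau(\gamma x_i-3)}6 .$$

This is within $e^{-2/\tau}$ of $(\gamma x_i+3)/6$. These states therefore contribute $c\|x\|_1$ plus a constant to the leader's value, with error at most $\epsilon^2+o(1)$. If $c=0$, they contribute exactly zero. In both cases, uniformly on $X$,

$$\big|J(x)-\tfrac12f_\xi(x)-\text{const}\big|\le\epsilon^2+o(1).$$

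By (9), every $\epsilon$-optimal payment is good for $\xi$ once $n$ is large.

Finally, replace $-\infty$ by a large finite negative reward. The MDP is acyclic apart from the sink. By backward induction, its values and trajectory laws converge as the penalty grows, uniformly over $X$ and over our finitely many reward functions.

Let $T=\lfloor c_0N_K\rfloor$. Choose $n$, then $n'$, then the penalty, so that $\epsilon$-optimal payments remain good and the total variation error of simulating $T$ episodes is below $1/10$. An algorithm that succeeds with probability $2/3$ for every reward would then give an algorithm for the experiment that succeeds with probability above $1/2$. This contradicts (10). $\square$

### A.4 Proof of Theorem 3

We build one branch whose value is almost quadratic in $x$, and hide a slightly raised tangent plane in another. The first branch adapts the sawtooth approximation of the square function (Yarotsky, 2017) to Bellman equations.

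Fix an even $m\ge2$ and a depth $n$. Suppose that

$$\tau\le\frac{d}{4Kn\log m},\qquad\text{where } d=\gamma^{n+1}m^{-2n}. \tag{11}$$

Use the sink and the states $z_0,\dots,z_K$ of Appendix A.3. Unspecified rewards are zero, and unassigned transition probability goes to the sink.

**The quadratic branch.** For each $i\in\{1,\dots,K\}$ and each level $k=0,\dots,n$, there is an upper and a lower state. At level $0$ these are $z_i$ and $z_0$. At level $k+1$, the lower state has the even actions $j\in\{0,\dots,m\}$ and the upper state has the odd ones. Action $j$ leads to the upper state of level $k$ with probability $j/m$, and to the lower state otherwise. Its follower reward is

$$\tfrac12\gamma^{k+1}m^{-2k-2}\big(\mathbf 1\{j\text{ odd}\}-j^2\big).$$

Write the unregularized optimal values of the upper and lower states as $\gamma^ka_k$ and $\gamma^kb_k$. We claim that, for some $v_k\in[0,1]$,

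$$a_k-b_k=m^{-2k}v_k,\qquad b_k=\tfrac12x_i^2-\tfrac12m^{-2k}v_k^2. \tag{12}$$

At level $0$, take $v_0=x_i$. Given (12), the value of action $j$, divided by $\gamma^{k+1}$, is

$$\tfrac12x_i^2-\tfrac12m^{-2k-2}\big((mv_k-j)^2-\mathbf 1\{j\text{ odd}\}\big).$$

Let $v_{k+1}$ be the distance from $mv_k$ to the nearest even action. The distance to the nearest odd action is $1-v_{k+1}$. Maximizing over each set of actions proves (12) at level $k+1$.

The initial state has two actions. The first leads to each of the $K$ lower states of level $n$ with probability $1/(2K)$. By (12), its unregularized value is within $d/4$ of $\gamma^{n+1}\|x\|^2/(4K)$.

**The hidden branch.** Choose digits $\xi_{ik}\in\{0,\dots,m-1\}$ and put $\xi_i=\sum_{k=1}^n\xi_{ik}m^{-k}$. There are $m^{Kn}$ possible vectors $\xi\in X$.

The second initial action gives the leader reward $1$ and the follower reward $d-\gamma^{n+1}\|\xi\|^2/(4K)$. It leads to a *digit state* $(i,k)$ with probability $\gamma^{n-1}m^{1-k}/(2K)$. These probabilities sum to at most $1$.

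At a digit state, action $j\in\{0,\dots,m-1\}$ leads to $z_i$ with probability $j/m$. Its follower reward is $0$ if $j=\xi_{ik}$ and $-1$ otherwise. The unregularized value of this state is $\gamma\xi_{ik}x_i/m$. The second initial action therefore has unregularized value

$$d+\frac{\gamma^{n+1}}{4K}\big(2\langle\xi,x\rangle-\|\xi\|^2\big).$$

All follower rewards lie in $[-1,1]$, and nothing else depends on $\xi$.

**The search bound.** Regularization raises each initial action value by an amount between $0$ and $n\tau\log m\le d/4$. The second action's value minus the first's is consequently within $d/2$ of

$$d\Big(1-\frac{m^{2n}\|x-\xi\|^2}{4K}\Big).$$

Call $x$ *near* $\xi$ if $\|x-\xi\|^2<8Km^{-2n}$. Each $x$ is near at most $C$ of the possible vectors $\xi$. If $x$ is not near $\xi$, the second action has probability at most $e^{-d/(2\tau)}\le m^{-2Kn}$, by (11). At $x=\xi$, its probability is at least $1-m^{-2Kn}$. Since $0\le h\le1/4$, every $\frac12$-optimal payment is near $\xi$ when $n$ is large.

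Draw $\xi$ uniformly. Couple the interaction with a reference run in which the follower always takes the first initial action and then follows (2). The reference run is independent of $\xi$, and the two runs agree until the second action is first taken.

Success requires one of two events. Either a query or the output of the reference run is near $\xi$, or the runs separate at a query that is not near $\xi$. The success probability is therefore at most

$$C(T+1)m^{-Kn}+Tm^{-2Kn}.$$

Hence $T=\Omega(m^{Kn})$.

Given $\tau$, take the largest $n$ satisfying (11). Then $n=(1+o(1))\log(1/\tau)/\log(m^2/\gamma)$, the MDP has $O(n)$ states, and

$$m^{Kn}=\tau^{-K\log m/\log(m^2/\gamma)+o(1)}.$$

Choose $m$ with $K\log m/\log(m^2/\gamma)>K/2-\beta$ to obtain the first assertion. For the second, take $K=1$, $m=2$ and equality in (11). $\square$
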